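# The Bayes Risk under Fixed Prior Moments: Sharp Asymptotic Bounds and an Extremal Property of the Theta Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In reliability studies a prior distribution is often specified by a few moments, and a conjugate prior is then fitted to them. We ask how much could be gained by knowing the true prior. Consider $n$ binomial trials and all priors that share $m\ge2$ moments with a beta distribution, and let $m/\sqrt n\to\tau$. We prove that the largest fraction of the mean squared error of the beta estimate that the true prior can remove tends to the Fisher information $J(\tau)$ of a Jacobi theta function. For finite $\tau$ the beta estimate has asymptotically minimax regret, although it uses only two moments. For $0<\tau<\infty$ the Gauss quadrature prior is asymptotically the most favourable one. Corresponding limits are found for natural exponential families on a bounded parameter interval, with moments taken from a positive continuous density that vanishes at most polynomially at the endpoints. The main tool is a sharp inequality: among positive measures on the line with unit mean density and a given spectral gap, the lattice has the largest Fisher information after Gaussian smoothing.

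## 1 Introduction

Failure data for safety equipment are scarce, so failure probabilities are usually estimated by Bayes methods. The available information rarely determines the prior. Golodnikov, Knopov, Pardalos and Uryasev [6] therefore replace it by the class of all distributions with $m$ given moments. They compute the range of the Bayes estimate over this class and show that it can be wide. They also ask how far the Bayes risk calculated from an assumed prior can be from the true Bayes risk, and they introduce a sensitivity index for this purpose.

For the beta prior that index is zero as soon as two moments are fixed (Section 2). It compares the performance of one estimator under different priors, and so it does not register that the true prior may admit a far better estimator. This suggests three problems: (1) to find the smallest Bayes risk compatible with $m$ moments, and priors that attain it; (2) to find how many moments are needed before little can be gained from knowing the prior; and (3) to decide whether an estimator built from all $m$ moments has smaller worst-case regret than the beta estimate.

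We solve these problems asymptotically, with exact constants. In binomial sampling the answers are expressed through $\tau=\lim m/\sqrt n$ and the function

$$J(\tau)=\tau^2\sum_{k=1}^\infty(-1)^{k-1}\,\frac{k\,e^{-k^2\tau^2/2}}{\sinh(k\tau^2/2)},\qquad J(0)=1,\quad J(\infty)=0.\tag{1}$$

Suppose that the $m\ge2$ moments come from a beta density, or from any density allowed in Theorem 1. Then the smallest Bayes risk is asymptotically the fraction $1-J(\tau)$ of the largest, whatever that density is. For finite $\tau$, no estimator has asymptotically smaller worst-case regret than the beta estimate.

The closest earlier results concern the two ends of the range of $m$. For $m=2$ the beta prior is least favourable and its linear estimate is $\Gamma$-minimax [9]. For $m=n$, Skibinsky [16] showed that the minimax risk exceeds the Bayes risk of every member of the class by at most $2^{-n}$, and Joshi [10] proved that their ratio tends to one uniformly. Li and Yang [14] recently found the exact exponential base of the worst-case minimax regret for $m=n$. Hernández [7] studies the logarithmic regret of the moment-matched beta estimate against a fixed prior, and finds different rates for continuous and atomic priors. Ranges of the estimate itself are treated in [6, 15]. The scale $\sqrt n$ is familiar from the estimation of binomial mixing distributions [18], and Gauss quadratures were used as moment-matching channel inputs in [20]. We know of no earlier determination of the smallest Bayes risk or of the minimax regret in the transition between the two ends.

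The difficulty is that the Bayes risk is concave in the prior, so its minimization is not a linear moment problem. By localization we reduce it to maximizing Fisher information over measures with a spectral gap, which is done in Theorem 2. The plan of that proof comes from approximation theory. Comparison with an extremal periodic function goes back to Kolmogorov [11], and to Hörmander [8] for one-sided constraints; see also [12]. Bojanov and Naidenov [2] derived integral inequalities from such comparisons. Those results concern norms and integrals of individual derivatives. Here the comparison is made for the logarithmic derivative, and the integral carries the density as a weight. The lattice is known to be the flattest configuration with a given number of points per unit length, in the sense of [5]. Under our constraint it is the least flat.

## 2 Sensitivity of the Bayes risk in binomial sampling

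Let $s$ failures occur in $n$ trials with failure probability $p$. Write $r_H(\delta)$ for the mean squared error of an estimator $\delta$ under a prior $H$. Let $\delta_H$ be the posterior mean and $r(H)=r_H(\delta_H)$ the Bayes risk. Then

$$r_H(\delta)-r(H)=E_H(\delta-\delta_H)^2 .\tag{2}$$

Thus the regret of $\delta$ is the mean squared distance between the calculated estimate and the true Bayes estimate.

### 2.1 The beta estimate

Let the prior have mean $\mu$ and variance $\sigma^2$, where $0<\sigma^2<\mu(1-\mu)$. The beta prior with these moments gives

$$\delta_B=\frac{s+\mu n_0}{n+n_0},\qquad n_0=\frac{\mu(1-\mu)}{\sigma^2}-1 .$$

Every prior $H$ with the same two moments has $E_H\,p(1-p)=n_0\sigma^2$. Hence

$$r_H(\delta_B)=\frac{n\,n_0\sigma^2+n_0^2\sigma^2}{(n+n_0)^2}=\frac{n_0\sigma^2}{n+n_0}.\tag{3}$$

The index of [6, formula (38)] is the largest relative increase of $r_H(\delta_B)$ over the class. By (3) it vanishes.

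### 2.2 A prior with two atoms

The pump data of [6] give $n=50$, $\mu=0.075$ and $\sigma^2=0.004069$. The risk (3) is then $9.9\cdot10^{-4}$. The same moments belong to the prior with mass $\mu/p_1$ at $p_1=\mu+\sigma^2/\mu\approx0.129$ and the remaining mass at $0$. Under this prior only the outcome $s=0$ leaves $p$ uncertain, and the Bayes risk is $9.6\cdot10^{-6}$. Knowing this prior would remove $99\%$ of the error of the beta estimate.

## 3 Problem statement

Let $\bar X$ be the mean of $n$ independent observations from a one-parameter natural exponential family with mean $\omega\in[a,b]$ and variance function $V(\omega)$. Fix a reference prior $H_0$. Let $K_m$ be the class of all distributions on $[a,b]$ whose first $m$ moments equal those of $H_0$. We keep the notation of Section 2, and define the minimax regret

$$\mathrm{Reg}_{n,m}=\inf_\delta\ \sup_{H\in K_m}\,[\,r_H(\delta)-r(H)\,].$$

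Let $G_m\in K_m$ be the Gauss quadrature of $H_0$ with $\lfloor m/2\rfloor+1$ nodes.

**Theorem 1.** Assume that

1. The interval $[a,b]$ is bounded and lies in the open domain of means. In Bernoulli and Poisson sampling it may also contain the finite endpoints of that domain.
2. $H_0$ has a density $w$ that is continuous on $(a,b)$ and satisfies $w(\omega)\ge c\,[(\omega-a)(b-\omega)]^\beta$ for some $c>0$, $\beta\ge0$.
3. As $n\to\infty$, $m=m_n\to\infty$ and $m/\sqrt n\to\tau\in[0,\infty]$. If $V$ is a polynomial of degree at most two, $m\to\infty$ may be replaced by $m\ge2$.

Put

$$\tau(\omega)=\tau\sqrt{\frac{V(\omega)}{(\omega-a)(b-\omega)}},\qquad \bar V=\int V\,dH_0,\qquad \mathcal J=\int V(\omega)\,J(\tau(\omega))\,dH_0(\omega).$$

Then

$$n\sup_{H\in K_m}r(H)\to\bar V,\qquad n\inf_{H\in K_m}r(H)\to\bar V-\mathcal J,\qquad n\,\mathrm{Reg}_{n,m}\to\mathcal J.\tag{4}$$

If $0<\tau<\infty$, then also $n\,r(G_m)\to\bar V-\mathcal J$.

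In Poisson sampling on $[0,b]$ we have $\tau(\omega)=\tau/\sqrt{b-\omega}$. In binomial sampling on $[0,1]$ the function $\tau(\omega)$ is constant, so $\mathcal J=J(\tau)\bar V$. Together with (2) and (3), this gives the following.

**Corollary 1.** Consider binomial sampling on $[0,1]$. Let $H_0$ satisfy condition 2, as every beta distribution does. Let $m\ge2$ and $m/\sqrt n\to\tau\in[0,\infty]$. Then

$$\sup_{H\in K_m}\frac{E_H(\delta_B-\delta_H)^2}{r_H(\delta_B)}\to J(\tau).\tag{5}$$

If $\tau<\infty$, the ratio of the largest regret of $\delta_B$ over $K_m$ to $\mathrm{Reg}_{n,m}$ tends to $1$.

Section 4 solves the limiting extremal problem. Sections 5 and 6 deduce Theorem 1 from it.

## 4 Optimization of Fisher information under a spectral gap

Let $\phi_t$ be the centred normal density with variance $t$, and let $\phi=\phi_1$. The spectrum of a function $g$ is the support of $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$. For $0<\tau<\infty$, let $\mathcal M_\tau$ be the class of nonnegative measures $\nu$ on $\mathbb R$ such that $\sup_x\nu[x,x+1]<\infty$ and

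$$\int g\,d\nu=\int g\,dx\tag{6}$$

for every Schwartz function $g$ with spectrum in $(-\tau,\tau)$.

Identity (6) extends to every continuous $g=O(x^{-2})$ with spectrum in $[-\tau,\tau]$. Indeed, take a Schwartz function $\chi$ with compact spectrum and $\chi(0)=1$. Apply (6) to $g(\lambda x)\chi(\varepsilon x)$, and let $\varepsilon\downarrow0$ and then $\lambda\uparrow1$, using dominated convergence. We shall use this for the Fejér kernel

$$k_T(x)=\Big(\frac{\sin(\pi x/T)}{\pi x/T}\Big)^2,\qquad \hat k_T(\xi)=T\Big(1-\frac{T|\xi|}{2\pi}\Big)_+ .$$

Put $h=2\pi/\tau$, and let $\Lambda_\tau$ be the lattice measure with mass $h$ at each point of $h\mathbb Z$. By Poisson summation $\Lambda_\tau\in\mathcal M_\tau$, and

$$\vartheta(x):=(\Lambda_\tau*\phi)(x)=1+2\sum_{k\ge1}e^{-k^2\tau^2/2}\cos k\tau x .$$

Let $\rho_0=\vartheta'/\vartheta$ and $R=\max\rho_0$. Jacobi's product formula [19, Chapter 21] gives

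$$\rho_0(x)=-\tau\sum_{k\ge1}\frac{(-1)^{k-1}\sin k\tau x}{\sinh(k\tau^2/2)} .$$

Applying Parseval's identity to $\vartheta'\rho_0$, we obtain

$$\frac1h\int_0^h\frac{\vartheta'^2}{\vartheta}\,dx=J(\tau).\tag{7}$$

So $J$ is positive and continuous on $(0,\infty)$, and (1) shows that $J(\tau)\to0$ as $\tau\to\infty$.

Next, $1+\rho_0'(x)$ is the variance of a lattice point chosen with weights proportional to $\phi(x-kh)$. Integration by parts shows that $1-J(\tau)$ is the mean of $\vartheta(1+\rho_0')$, which is a form of Brown's identity [3]. We bound this variance by the mean squared distance to the lattice point nearest to $x$. This gives

$$0\le1-J(\tau)\le4\int_{|x|\ge h/2}x^2\phi(x)\,dx .$$

Hence $J\le1$, and $J(\tau)\to1$ as $\tau\to0$.

**Theorem 2.** Assume that

1. $\nu\in\mathcal M_\tau$, $f=\nu*\phi$ and $\rho=f'/f$.
2. $\psi$ is a nonnegative convex function on $[0,\infty)$ with $\psi(0)=0$.

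Put $\kappa=h^{-1}\int_0^h\vartheta\,\psi(|\rho_0|)\,dx$. Then for all $A<B$,

$$\int_A^B f\,[\psi(|\rho|)-\kappa]\,dx\le\frac{2\psi(R)}{R}\max\vartheta .\tag{8}$$

In particular,

$$\int_A^B\frac{f'^2}{f}\,dx\le J(\tau)\int_A^Bf\,dx+2R\max\vartheta .\tag{9}$$

Taking $\nu=\Lambda_\tau$ and long intervals shows that $\kappa$ and $J(\tau)$ cannot be decreased.

We first describe the shape of $\rho_0$. It is a rescaled Jacobi zeta function, so

$$\rho_0'(x)=c_1^2\,\mathrm{dn}^2\big(c_1(x+h/2)\big)-c_2,$$

where $c_2$ is a constant and $c_1h/2$ is the real quarter period [19, §22.73]. Hence $\rho_0'$ decreases strictly on $[-h/2,0]$. Since $\rho_0$ is odd and $h$-periodic, it vanishes at both ends of this interval and is positive inside. During one period it rises from $-R$ to $R$ and falls back.

For $|\zeta|<R$, let $\eta_+(\zeta)>0$ and $-\eta_-(\zeta)<0$ be the slopes of $\rho_0$ where it passes through the level $\zeta$ upwards and downwards.

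In the next three lemmas, $\nu$ has a smooth positive density $u$ of period $T=Nh$, where $N$ is a positive integer. The mean of $u$ is $1$, and its Fourier coefficients of orders $0<|l|<N$ vanish. We call such a density *admissible*.

**Lemma 1.** For any shift $x_0$, the function $v=\log f-\log\vartheta(\cdot-x_0)$ has no point at which $v=v'=0$, and no point at which $v'=v''=0$.

**Proof.** Admissibility is invariant under translation, so we may take $x_0=0$. For $t>0$ put

$$f(\cdot,t)=u*\phi_t,\qquad \vartheta(\cdot,t)=\Lambda_\tau*\phi_t,\qquad v=\log(f/\vartheta),\qquad z=v_x .$$

We count zeros on the circle $\mathbb R/T\mathbb Z$.

The difference $f(\cdot,t)-\vartheta(\cdot,t)$ is orthogonal to all trigonometric polynomials of degree less than $N$. It is not identically zero, because the $N$th Fourier coefficient of $u$ has modulus less than $1$. It therefore changes sign at least $2N$ times. Choosing an extremum of $v$ between consecutive sign changes, we conclude:

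$(*)$ For every $t>0$, $z(\cdot,t)$ has at least $2N$ zeros at which $v\ne0$.

We now show that $z(\cdot,t)$ has at most $2N$ zeros when $t$ is small. Let $M$ bound $|(\log f)_x|$ and $|(\log f)_{xx}|$ for $0\le t\le1$. Let $\xi$ be a random point of $h\mathbb Z$ with weights proportional to $\phi_t(x-\xi)$. Then

$$(\log\vartheta)_x=\frac{E\xi-x}{t},\qquad(\log\vartheta)_{xx}=\frac{\operatorname{Var}\xi}{t^2}-\frac1t .$$

There are two cases.

- If $\operatorname{dist}(x,h\mathbb Z)\le h/4$, then $\operatorname{Var}\xi=O(e^{-h^2/(4t)})$ uniformly. For small $t$ this gives $(\log\vartheta)_{xx}<-M$, so $z_x>0$.
- If $\operatorname{dist}(x,h\mathbb Z)>h/4$ and $z(x,t)=0$, then $|E\xi-x|\le Mt$. Hence $\operatorname{Var}\xi\ge h^2/16-M^2t^2$. For small $t$ this gives $(\log\vartheta)_{xx}>M$, so $z_x<0$.

The two cases divide the circle into $2N$ arcs. On each arc all zeros of $z$ are simple and have slopes of one sign, so each arc contains at most one zero.

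Finally, $f$ and $\vartheta$ solve the heat equation, and so

$$z_t=\tfrac12z_{xx}+(Fz)_x,\qquad F=\tfrac12(\log f\vartheta)_x .$$

The coefficient $F$ is smooth and periodic for $t>0$. We use the Sturm theorem in the form proved by Angenent [1]. For a nontrivial solution of such an equation on a circle, the number of zeros is finite and nonincreasing in time, and it drops strictly across any time at which a multiple zero occurs.

By $(*)$ and the bound for small $t$, this number equals $2N$ for all $t>0$. Hence $z(\cdot,1)$ has no multiple zero, and by $(*)$ we have $v\ne0$ at each of its zeros. $\diamond$

**Lemma 2.** At every point,

$$\min\vartheta<f<\max\vartheta,\qquad|\rho|<R,\qquad-\eta_-(\rho)<\rho'<\eta_+(\rho).\tag{10}$$

**Proof.** The curves traced by $(\log\vartheta,\rho_0)$ and by $(\rho_0,\rho_0')$ are closed Jordan curves that surround the origin. By Lemma 1, the point $(\log f(x),\rho(x))$ is never on the first curve, and $(\rho(x),\rho'(x))$ is never on the second.

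The same holds for each admissible density $1-\lambda+\lambda u$, $0\le\lambda\le1$. For $\lambda=0$ both points are at the origin. By continuity in $\lambda$, both points lie inside their curves for $\lambda=1$. This implies (10). $\diamond$

**Lemma 3.** If $x_1<x_2$ are consecutive zeros of $\rho$, then $\int_{x_1}^{x_2}f\,[\psi(|\rho|)-\kappa]\,dx\le0$.

**Proof.** After a reflection we may assume that $\rho>0$ on $(x_1,x_2)$. On this interval take $y=\log(f/f(x_1))\in[0,Y]$ as the variable, and write $\rho=\zeta(y)$.

In the same way, on $[-h/2,0]$ write $\rho_0=\zeta_0(y)$, where $y=\log(\vartheta/\min\vartheta)\in[0,Y_0]$. The function $\zeta_0$ increases to $R$ on an interval $[0,y_*]$ and then decreases. By (10), $d:=Y_0-Y>0$.

Put $S_\pm(\zeta)=\int_0^\zeta s\,ds/\eta_\pm(s)$. Since $dy=\rho_0\,dx$ for the theta function,

$$S_+(\zeta_0(y))=y\quad(y\le y_*),\qquad S_-(\zeta_0(y))=Y_0-y\quad(y\ge y_*).$$

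For $f$, the bounds (10) give $\frac d{dx}S_+(\rho)\le\rho$ and $\frac d{dx}S_-(\rho)\ge-\rho$. Integrating the first from $x_1$ and the second up to $x_2$, we get

$$S_+(\zeta(y))\le y,\qquad S_-(\zeta(y))\le Y-y .$$

The sum $S_++S_-$ increases continuously from $0$ to $Y_0$ on $[0,R]$. Choose $\zeta_1$ with $S_+(\zeta_1)+S_-(\zeta_1)=Y$, and let $y_1=S_+(\zeta_1)$. Then $y_1<y_*<y_1+d$ and $\zeta_0(y_1)=\zeta_0(y_1+d)=\zeta_1$. Moreover,

$$\zeta(y)\le\zeta_0(y)\ \text{ on }[0,y_1],\qquad\zeta(y)\le\zeta_0(y+d)\ \text{ on }[y_1,Y].\tag{11}$$

In words, $\zeta$ lies below the profile $\zeta_0$ with its highest part cut out.

The function $W(\zeta)=(\psi(\zeta)-\kappa)/\zeta$ is nondecreasing for $\zeta>0$. Let $Q_1,Q_2,Q_3$ be the integrals of $e^yW(\zeta_0(y))$ over $[0,y_1]$, $[y_1,y_1+d]$ and $[y_1+d,Y_0]$. The function $\vartheta$ is even and has mean $1$, so the definition of $\kappa$ gives $Q_1+Q_2+Q_3=0$. By (11),

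$$\frac1{f(x_1)}\int_{x_1}^{x_2}f\,[\psi(\rho)-\kappa]\,dx=\int_0^Ye^yW(\zeta(y))\,dy\le Q_1+e^{-d}Q_3 .$$

Put $W_1=W(\zeta_1)$. We have $W(\zeta_0)\le W_1$ on the two outer intervals and $W(\zeta_0)\ge W_1$ on the middle one.

If $W_1\le0$, then $Q_1\le0$ and $Q_3\le0$, and we are done. If $W_1>0$, we use $Q_1\le W_1(e^{y_1}-1)$ and $Q_2\ge W_1e^{y_1}(e^d-1)$. They give

$$Q_1+e^{-d}Q_3=(1-e^{-d})Q_1-e^{-d}Q_2\le-W_1(1-e^{-d})<0.\qquad\diamond$$

**Proof of Theorem 2.** Suppose first that $\nu$ has an admissible density. If $f$ is constant, (8) is clear. Otherwise $f$ is analytic and its critical points are isolated. They divide $[A,B]$ into intervals covered by Lemma 3 and at most two end pieces. On an end piece $f$ is monotone, and by (10) its contribution is at most

$$\frac{\psi(R)}R\int|f'|\,dx\le\frac{\psi(R)}R\max\vartheta .$$

This proves (8) in this case.

Next let $\nu$ be any nonnegative $T$-periodic measure with the same conditions on its Fourier coefficients. Apply the previous case to the admissible density $\nu*\phi_\varepsilon$, and let $\varepsilon\to0$.

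For a general $\nu\in\mathcal M_\tau$ we periodize with the Fejér kernel, a standard device (compare [8]). Let $T=Nh$, and let $\nu_T$ be the sum of the translates of $k_T\nu$ by all multiples of $T$. For $|l|<N$, the function $k_T(x)e^{-2\pi ilx/T}$ has spectrum in $[-\tau,\tau]$. By (6), the $l$th Fourier coefficient of $\nu_T$ is $T^{-1}\hat k_T(2\pi l/T)$. This equals $1$ for $l=0$ and $0$ for $0<|l|<N$. So (8) holds for $\nu_T$.

It remains to let $N\to\infty$. We have

$$(\nu_T*\phi)(x)=\sum_{j\in\mathbb Z}\int k_T(y+jT)\,\phi(x-y)\,d\nu(y+jT).$$

The term $j=0$ tends to $f(x)$ locally uniformly. For $j\ne0$ we have $k_T(y+jT)\le4y^2/(jT)^2$. For $|y|\le|j|T/2$ this follows from $|\sin x|\le|x|$, and for other $y$ it follows from $k_T\le1$. So these terms contribute $O(T^{-2})$ in total, locally uniformly. The same argument applies to the derivative in $x$. Since $f>0$, inequality (8) passes to the limit.

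The choice $\psi(\zeta)=\zeta^2$, together with (7), gives (9). $\diamond$

Rescale, apply (9) to a periodic measure, and average over many periods. This gives a statement with no remainder term.

**Corollary 2.** Let a probability distribution on $\mathbb R/2\pi\mathbb Z$ have vanishing trigonometric moments of orders $1,\dots,N-1$. For every $t>0$, its convolution with the wrapped normal law of variance $t$ has Fisher information at most $J(N\sqrt t)/t$. Equality holds for the uniform distribution on a regular $N$-gon.

Since $\Lambda_{\tau'}\in\mathcal M_\tau$ for $\tau'>\tau$, Theorem 2 also shows that $J$ is nonincreasing.

## 5 Optimization of the Bayes risk under fixed moments

We work under the conditions of Theorem 1. By (2),

$$D_n(H):=nE_H(\delta_H-\bar X)^2=\int V\,dH-n\,r(H).\tag{12}$$

Condition 3 and the Weierstrass theorem give $\int V\,dH\to\bar V$ uniformly over $K_m$. It is therefore enough to study $D_n$. Throughout this section $0<\tau<\infty$.

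Take $H_n\in K_m$ and $\omega_n\to\omega_0\in(a,b)$, possibly along a subsequence of $n$. Put $\sigma_n=\sqrt{V(\omega_n)/n}$. Let $\nu_n$ be the image of the measure $H_n/(w(\omega_n)\sigma_n)$ under the map $\omega\mapsto y=(\omega-\omega_n)/\sigma_n$. We call a vague limit point of $\nu_n$ a *local limit at $\omega_0$*.

**Lemma 4.** The sequence $\nu_n$ is vaguely relatively compact, and every local limit $\nu$ belongs to $\mathcal M_{\tau(\omega_0)}$. Suppose that $\nu_n\to\nu$, and put $f=\nu*\phi$, $\rho=f'/f$. Then for every $L>0$ and all numbers $j_n\to j$,

$$\frac{E_{H_n}\big[\,n(\delta_{H_n}-\bar X)^2-j_nV(\omega_n)\,;\ \omega_n\le\bar X<\omega_n+L\sigma_n\big]}{V(\omega_n)\,w(\omega_n)\,\sigma_n}\to\int_0^Lf\,(\rho^2-j)\,dx.\tag{13}$$

**Proof.** Write $\omega=a+(b-a)\sin^2(\theta/2)$ with $0\le\theta\le\pi$. Let $\tilde w$ be the density of $H_0$ in the variable $\theta$. Polynomials in $\omega$ of degree at most $m$ are exactly the cosine polynomials in $\theta$ of degree at most $m$.

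Let $g$ be a Schwartz function with spectrum in $(-\tau,\tau)$, and let $\theta'$ range over a compact subset of $(0,\pi)$. By Poisson summation,

$$\sum_\pm\sum_{i\in\mathbb Z}g\big(\sqrt n\,(\pm\theta-\theta'+2\pi i)\big)$$

is a cosine polynomial of degree at most $m$ when $n$ is large. On $[0,\pi]$ it differs from $g(\sqrt n(\theta-\theta'))$ by $O(1/n)$. Its integrals under $H_n$ and $H_0$ agree. Hence, uniformly in $\theta'$,

$$\sqrt n\int g\big(\sqrt n(\theta-\theta')\big)\,dH_n=\tilde w(\theta')\int g\,dx+o(1).\tag{14}$$

Choose $g\ge0$ with $g\ge1$ on $[-1,1]$. Then (14) gives $\nu_n[y,y+1]\le C$ for $|y|\le c'\sqrt n$, with some $c'>0$. The total mass of $\nu_n$ is $O(\sqrt n)$. These bounds give relative compactness, and every limit is bounded on unit intervals. They also show that $\int F_n\,d\nu_n\to\int F\,d\nu$ whenever $\nu_n\to\nu$, $F_n\to F$ locally uniformly, $F$ is continuous, and $|F_n(y)|\le C(1+|y|)^{-2}$.

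Let $\theta_n$ correspond to $\omega_n$. Since $d\omega/d\theta=\sqrt{(\omega-a)(b-\omega)}$, we have $\sqrt n(\theta-\theta_n)\to\gamma y$ locally uniformly, where $\gamma=\tau(\omega_0)/\tau$. Also $\sqrt n|\theta-\theta_n|\ge c''|y|$ for some $c''>0$. Passing to the limit in (14) with $\theta'=\theta_n$ gives

$$\int g(\gamma y)\,d\nu(y)=\int g(\gamma y)\,dy .$$

Thus $\nu\in\mathcal M_{\tau(\omega_0)}$.

Now write $\bar X=\omega_n+\sigma_nx$ with $0\le x\le L$. The likelihood ratio of $\omega=\omega_n+\sigma_ny$ to $\omega_n$ is

$$\ell_n(x,y)=\exp\Big(n\int_{\omega_n}^{\omega}\frac{\bar X-t}{V(t)}\,dt\Big),$$

which is read as $0$ at a degenerate endpoint. It converges locally uniformly to $e^{xy-y^2/2}=\phi(x-y)/\phi(x)$. Split the integral at $t=\bar X$ and use the boundedness of $V$ on $[a,b]$. This gives $\ell_n\le Ce^{-(y-x)^2/C}$ for all $\omega\in[a,b]$. Consequently, uniformly in $x\in[0,L]$,

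$$\int\ell_n\,d\nu_n\to\frac{f(x)}{\phi(x)},\qquad\int(y-x)\,\ell_n\,d\nu_n\to\frac{f'(x)}{\phi(x)} .$$

It follows that $\delta_{H_n}-\bar X=\sigma_n(\rho(x)+o(1))$. It also follows that, on this event, the marginal law of $\bar X$ has density $w(\omega_n)\sigma_n(f(x)/\phi(x)+o(1))$ with respect to its law under $\omega_n$. Under $\omega_n$ the variable $x$ is asymptotically standard normal, by Lyapunov's theorem. This proves (13). $\diamond$

**Lemma 5.** Let $\mathcal H_n\subset K_m$, and let $j$ be a bounded continuous function on $(a,b)$. Suppose that for each compact interval $I\subset(a,b)$ there is a constant $C_I$ such that

$$\int_0^Lf\,(\rho^2-j(\omega_0))\,dx\le C_I\tag{15}$$

for all $L>0$, all $\omega_0\in I$, and all local limits at $\omega_0$ of sequences $H_n\in\mathcal H_n$. Then

$$\limsup_n\ \sup_{H\in\mathcal H_n}D_n(H)\le\int Vj\,dH_0 .$$

If instead the integrals in (15) are at least $-C_I$, then $\liminf_n\inf_{H\in\mathcal H_n}D_n(H)\ge\int Vj\,dH_0$.

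**Proof.** Fix $I$ and $L$. Starting at the left end of $I$, cover $I$ by consecutive intervals $B_i=[\omega_i,\omega_i+L\sigma_i)$, where $\omega_i\in I$ and $\sigma_i=\sqrt{V(\omega_i)/n}$. For all large $n$, all $H\in\mathcal H_n$ and all $i$,

$$E_H\big[\,n(\delta_H-\bar X)^2-j(\omega_i)V(\omega_i)\,;\ \bar X\in B_i\big]\le(C_I+1)\,V(\omega_i)\,w(\omega_i)\,\sigma_i.\tag{16}$$

Otherwise a sequence of counterexamples would have a subsequence to which Lemma 4 applies, contradicting (15).

For large $n$ we have $\sum_iL\sigma_i\le b-a$. So the right sides of (16) add up to at most $C_I'/L$, where $C_I'$ does not depend on $L$.

Since $m\to\infty$, the marginal law of $\bar X$ under any sequence $H_n\in K_m$ converges weakly to $H_0$. Hence, uniformly in $H\in K_m$,

$$\sum_ij(\omega_i)V(\omega_i)\,P_H(\bar X\in B_i)\to\int_IVj\,dH_0 .$$

By condition 1, $n^2E_\omega(\bar X-\omega)^4$ is bounded in $n$ and $\omega$. The conditional Jensen inequality and the Cauchy–Schwarz inequality then give

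$$E_H[\,n(\delta_H-\bar X)^2;\bar X\notin I\,]\le E_H[\,n(\omega-\bar X)^2;\bar X\notin I\,]\le C\,P_H(\bar X\notin I)^{1/2}.$$

Sum (16) over $i$. Let $n\to\infty$, then $L\to\infty$, and then $I\uparrow(a,b)$. This proves the first assertion. For the second, use the reversed form of (16) and discard the nonnegative contribution from outside the $B_i$. $\diamond$

We apply Lemma 5 three times.

*The whole class.* Take $\mathcal H_n=K_m$ and $j(\omega)=J(\tau(\omega))$. Lemma 4 and (9) give (15), because the constant $2R\max\vartheta$ depends continuously on the frequency. Therefore

$$\limsup_n\ \sup_{H\in K_m}D_n(H)\le\mathcal J.\tag{17}$$

*The reference prior.* Every local limit of $H_0$ is Lebesgue measure. Taking $j=0$ gives

$$D_n(H_0)\to0.\tag{18}$$

This statement does not involve $m$. With (12), it proves the first limit in (4) for every $\tau\in[0,\infty]$.

*The Gauss quadrature.* We use the following case of the theorem of Levin and Lubinsky [13, Theorem 1.1]. If a measure on $[a,b]$ has a density that is positive and continuous on $(a,b)$, then consecutive nodes of its $k$-point Gauss quadrature satisfy $k(\theta_{i+1}-\theta_i)\to\pi$, uniformly on compact subsets of $(0,\pi)$. (Such a measure is regular by the Erdős–Turán criterion [4].)

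Here $k\sim\tau\sqrt n/2$. So each local limit $\nu$ of $G_m$ is carried by a translate of $h\mathbb Z$, with $h=2\pi/\tau(\omega_0)$. Applying (6) to translates of $k_h$ shows that each point of this lattice has mass $h$. Thus $\nu$ is a translate of $\Lambda_{\tau(\omega_0)}$.

For $j(\omega)=J(\tau(\omega))$, the integral in (15) vanishes over each full period. It is therefore at least $-h$ for every $L$. Lemma 5 and (17) now give

$$D_n(G_m)\to\mathcal J,\qquad\sup_{H\in K_m}D_n(H)\to\mathcal J.\tag{19}$$

For $0<\tau<\infty$, this proves the second limit in (4) and the assertion about $G_m$.

## 6 Optimization of the regret under fixed moments

The estimator $\bar X$ shows that

$$n\,\mathrm{Reg}_{n,m}\le\sup_{H\in K_m}D_n(H).\tag{20}$$

For a matching lower bound, we write $H_0$ as an average of priors in $K_m$ that are all nearly most favourable. Assume first that $0<\tau<\infty$.

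**Construction.** Fix $\varepsilon\in(0,1)$ and a smooth function $u$ with compact support in $(0,\pi)$ such that $0\le u\le(1-\varepsilon)\tilde w$. Put $\lambda=u/\tilde w$, regarded as a function of $\omega$, and $N=\lceil(1+\varepsilon)m\rceil$.

For $\alpha\in[0,2\pi)$, place mass $2\pi u(\theta_j)/N$ at each point $\theta_j=(\alpha+2\pi j)/N$, $j\in\mathbb Z$. Let $\Delta_\alpha$ be this measure minus $u(\theta)\,d\theta$. Poisson summation gives

$$\int e^{ik\theta}\,d\Delta_\alpha=\sum_{l\ne0}e^{-il\alpha}\int u(\theta)\,e^{i(k+lN)\theta}\,d\theta .$$

For $|k|\le m$ we have $|k+lN|\ge\varepsilon m|l|$. Hence these integrals tend to zero faster than any power of $m$, uniformly in $k$ and $\alpha$.

Let $H_*$ be the measure with density $c[(\omega-a)(b-\omega)]^\beta$, so that $H_*\le H_0$. Its orthonormal polynomials $P_k$ are Jacobi polynomials, and their maxima on $[a,b]$ grow at most polynomially in $k$ [17, §7.32]. The same is then true of their coefficients as cosine polynomials. Therefore

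$$q_\alpha=\sum_{k=0}^mP_k\int P_k\,d\Delta_\alpha$$

tends to zero uniformly on $[a,b]$ and in $\alpha$. Define

$$H_\alpha=H_0+\Delta_\alpha-q_\alpha H_* .$$

This measure has three properties.

1. It is nonnegative for large $n$, since $H_0-u\,d\theta\ge\varepsilon H_0\ge\varepsilon H_*$.
2. It has the same moments of orders $0,\dots,m$ as $H_0$, by the choice of $q_\alpha$. So $H_\alpha\in K_m$.
3. Its average over $\alpha$ is $H_0$, since $\Delta_\alpha$ and $q_\alpha$ average to zero.

**The lower bound.** Let $\mathcal H_n=\{H_\alpha\}$. Each local limit at $\omega_0$ is $(1-\lambda(\omega_0))\,dy$ plus $\lambda(\omega_0)$ times a translate of $\Lambda_{(1+\varepsilon)\tau(\omega_0)}$. The corresponding function $f$ is periodic and has mean $1$.

Let $j_{\varepsilon,u}(\omega_0)$ be the mean of $f'^2/f$. It is continuous in $\omega_0$, and it lies in $[0,1]$ by (9). With this choice of $j$, the integral in (15) vanishes over full periods, so it is at least minus one period. Lemma 5 gives

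$$\liminf_n\ \inf_\alpha D_n(H_\alpha)\ge\int Vj_{\varepsilon,u}\,dH_0.\tag{21}$$

By property 3, every estimator $\delta$ satisfies $\sup_\alpha r_{H_\alpha}(\delta)\ge r_{H_0}(\delta)\ge r(H_0)$. Using (12) and (18), we obtain

$$n\,\mathrm{Reg}_{n,m}\ge n\,r(H_0)-\sup_\alpha n\,r(H_\alpha)=\inf_\alpha D_n(H_\alpha)+o(1).$$

Now let $\varepsilon\to0$, choosing $u$ so that $\lambda\to1$ at every point of $(a,b)$. Then $j_{\varepsilon,u}(\omega)\to J(\tau(\omega))$. By (21) and dominated convergence, $\liminf n\,\mathrm{Reg}_{n,m}\ge\mathcal J$. Together with (17) and (20), this proves the third limit in (4) for $0<\tau<\infty$.

**The cases $\tau=0$ and $\tau=\infty$.** Both sides of (20) are nonincreasing in $m$. Both lie between $0$ and $\sup_{K_m}\int V\,dH=\bar V+o(1)$. We compare $m$ with $m'=\lfloor\tau'\sqrt n\rfloor$, where $0<\tau'<\infty$.

If $\tau=0$, then eventually $m\le m'$. Letting $\tau'\to0$ shows that both sides of (20) tend to $\bar V$. If $\tau=\infty$, then eventually $m\ge m'$. Letting $\tau'\to\infty$ shows that both sides tend to $0$.

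In each case the limit is $\mathcal J$. By (12), the proof of Theorem 1 is complete. $\diamond$

**Remarks.**

1. The cited theorem on Gauss nodes is needed only for the assertion about $G_m$. The limits (4) follow from (17), (18), (20) and the construction above.
2. Theorem 1 gives no rate of convergence. For $\tau=0$ it says only that the smallest Bayes risk is $o(1/n)$. For $\tau=\infty$ it says only that the minimax regret is $o(1/n)$.

## 7 Results of numerical calculations

Table 1 was obtained from the series (1). By Corollary 1, its second row is the limit, in binomial sampling, of the largest fraction of the error of the beta estimate that knowledge of the true prior can remove.

Table 1: Limiting sensitivity of the Bayes risk in binomial sampling.

| $\tau=\lim m/\sqrt n$ | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| $J(\tau)$ | 1.0000 | 0.9489 | 0.5195 | 0.1492 | 0.0242 | 0.0022 |

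The transition is abrupt. In the limit, $\sqrt n$ moments still allow a true prior that removes $95\%$ of the error. About $1.5\sqrt n$ moments reduce this share to one half, and about $2.7\sqrt n$ reduce it to $1\%$.

The pump example of Section 2 has $m/\sqrt n\approx0.28$, and the gain of $99\%$ found there agrees with the table. For the sample size $n=220$ used in [6], the limiting formula suggests that about $30$ moments are needed to bring the possible gain down to $15\%$, and about $40$ to bring it to $1\%$. These two figures are asymptotic approximations, not finite-sample bounds.

Thus in binomial sampling, with at most a fixed multiple of $\sqrt n$ moments of a density allowed in Theorem 1, the moments beyond the second play a limited role. They can certify that the beta estimate is close to the true Bayes estimate in mean square. To first order, they cannot be used to improve its worst-case regret.
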